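# Hierarchical Clustering Close to Perfect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two standard maximization objectives for Hierarchical Clustering (HC) are at most $n\mathcal W$, where $n$ is the number of points and $\mathcal W$ is the total weight. Charikar, Chatziafratis and Niazadeh beat Average-Linkage by treating separately the instances whose optimum is close to this bound. We ask how well the *loss*, the distance to $n\mathcal W$, can be minimized.

For similarities, the loss is Dasgupta's cost. For dissimilarities it vanishes exactly on bipartite graphs, which suggests Min UnCut. We show that it is in fact equivalent, up to constant factors, to Min 2CNF Deletion, and so has an $O(\sqrt{\log n})$-approximation. With both kinds of weights it is equivalent to the hardest of Min 2CNF Deletion, Multicut and Dasgupta's problem, and has an $O(\log n)$-approximation.

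If the optimum is $(1-\epsilon)n\mathcal W$, we find a tree of value $(1-O(\sqrt\epsilon))n\mathcal W$ for either objective, and $(1-O(\sqrt{\epsilon\log(1/\epsilon)}))n\mathcal W$ for their sum. All three rates are optimal under standard conjectures.

## 1 Introduction

Hierarchical Clustering (HC) organizes $n$ datapoints as the leaves of a rooted binary tree $T$. A good tree separates dissimilar points near the root and similar points near the leaves. Following Dasgupta (2016), this is measured through $|T_{ij}|$, the number of leaves under the lowest common ancestor of $i$ and $j$. For similarities $w^+\ge0$, Moseley and Wang (2017) maximize

$$\sum_{i<j}w^+_{ij}\,(n-|T_{ij}|).\tag{similarity-HC}$$

For dissimilarities $w^-\ge0$, Cohen-Addad et al. (2018) maximize

$$\sum_{i<j}w^-_{ij}\,|T_{ij}|.\tag{dissimilarity-HC}$$

Vainstein et al. (2021) allow both kinds of weights and maximize the sum, which we call *mixed-HC*. In each case the value is at most $n\mathcal W$, where $\mathcal W$ is the total weight.

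Charikar, Chatziafratis and Niazadeh (2019), henceforth CCN, proved that Average-Linkage has the same worst-case ratios as a random tree, $\frac13$ and $\frac23$, and then improved on both. Their proofs split into two cases. When the optimum is bounded away from $n\mathcal W$, a random tree suffices. The work lies in the *almost perfect* instances, whose optimum is at least $(1-\epsilon)n\mathcal W$. There CCN round one level of a semidefinite program (SDP) for similarities. For dissimilarities they peel off heavy vertices and take an approximate maximum cut.

CCN only needed to beat a random tree on these instances. We ask how close to perfect one can actually get. The quantity to minimize is then $n\mathcal W$ minus the value, that is,

$$\mathrm{loss}(T)=\sum_{i<j}w^+_{ij}\,|T_{ij}|+\sum_{i<j}w^-_{ij}\,(n-|T_{ij}|).\tag{HC-LOSS}$$

The first sum is Dasgupta's cost. We know of no earlier approximation guarantee, with any finite ratio, for the second sum under arbitrary weights. Average-Linkage has none: on the bipartite instance of CCN it loses about $\frac13n\mathcal W$, while the optimum loses nothing.

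**Our Contributions.** Our first result determines the approximability of the loss in terms of classical problems. The equivalences hold up to constant factors in the ratio and polynomial changes in $n$.

> *Minimizing the dissimilarity loss is equivalent to Min 2CNF Deletion, and has an $O(\sqrt{\log n})$-approximation. Minimizing the mixed loss is equivalent to the hardest of Min 2CNF Deletion, Multicut and Dasgupta's problem, and has an $O(\log n)$-approximation.*

When no weighted degree is much above the average, the dissimilarity loss is indeed governed by the maximum cut (Lemma A.1). In general the two sides of a cut are not symmetric, since an uncut pair costs far more on the small side. This asymmetry can encode any 2CNF formula.

Our algorithm shows that nothing harder is encoded. A linear program sorts the vertices into $O(\log n)$ levels. A single 2CNF formula then decides, in every level, which vertices to peel off and which to cut away together.

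Our second result gives the best possible rates on almost perfect instances.

> *If some tree has loss at most $\epsilon n\mathcal W$, we find one with loss $O(\sqrt\epsilon)\,n\mathcal W$ for either objective, and $O(\sqrt{\epsilon\log(1/\epsilon)})\,n\mathcal W$ for mixed-HC. Under the Unique Games Conjecture, the dissimilarity and mixed rates cannot be improved.*

So the two objectives together are harder than either one alone. For similarities, a matching lower bound under the Small-Set Expansion Hypothesis is due to Charikar and Chatziafratis (2017). For comparison, the peel-off analysis of CCN with threshold parameter $\gamma$, combined with the near-bipartite guarantee of Goemans and Williamson (1995), loses a fraction $O(1/\gamma+(\epsilon\gamma)^{1/4})$. The best choice of $\gamma$ makes this $O(\epsilon^{1/5})$.

**Further Related Work.** Dasgupta's cost has an $O(\sqrt{\log n})$-approximation (Charikar and Chatziafratis, 2017; Cohen-Addad et al., 2018). The best published maximization ratios that we know of are $0.585$ for similarities (Alon et al., 2020), $0.74$ for dissimilarities (Naumov et al., 2021) and $0.4767$ for mixed-HC (Vainstein et al., 2021). The algorithm of Naumov et al. uses Balanced Max 2-SAT, and is the closest earlier link between HC and 2CNF formulas.

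Dissimilarity-HC has an approximation scheme on metrics (Azar and Vainstein, 2023), but none in general under the Unique Games Conjecture (Chatziafratis et al., 2020). A maximization ratio gives no multiplicative bound on the loss. Rahgoshay and Salavatipour (2021) minimize a different dissimilarity objective, based on depth.

Several of our tools are borrowed. Our waiting times resemble min-sum set cover (Feige et al., 2004), and geometric time intervals come from scheduling (Hall et al., 1997). Lemma 4.5 is an approximate form of persistency (Nemhauser and Trotter, 1975; Hammer et al., 1984). The rounding in Lemma 5.3 follows Karger et al. (1998), and the test in Lemma A.2 is adapted from Khot et al. (2007). Steurer and Vishnoi (2009) give related bounds for Multicut. We claim no new technique in these last two lemmas, which concern flat clustering only.

## 2 Notations and Basics

**Notations.** The vertex set is $V$, with $n=|V|\ge2$, and $e=\{i,j\}$ ranges over pairs of distinct vertices. We write $\mathcal W=\mathcal W^++\mathcal W^-$ and $x_+=\max(x,0)$. Throughout, $\mathtt{OPT}$ is the minimum *loss*. Algorithms may be randomized, with guarantees in expectation. A promise problem is *UG-hard* if it is NP-hard under the Unique Games Conjecture (Khot, 2002).

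We use three known problems.

- **Dasgupta's problem** minimizes $\mathrm{Das}(T)=\sum_e w_e^+|T_e|$.
- **Correlation Clustering** minimizes $\mathrm{dis}(\mathcal C)$ over partitions $\mathcal C$ of $V$. This is the $w^+$-weight of pairs split by $\mathcal C$ plus the $w^-$-weight of pairs inside its parts. It is equivalent to Multicut and has an $O(\log n)$-approximation (Demaine et al., 2006; Charikar et al., 2005).
- **Min 2CNF Deletion** minimizes the weight $\mathrm{unsat}(\sigma)$ of the clauses of a 2CNF formula that an assignment $\sigma$ violates. We write $\mathrm{opt}$ for the minimum. With $N$ variables it has an $O(\sqrt{\log N})$-approximation (Agarwal et al., 2005). With total clause weight $M$, one can also achieve $\mathrm{unsat}(\sigma)=O(\sqrt{M\cdot\mathrm{opt}})$ (Charikar et al., 2009).

A *schedule* $\mathcal R=(R_1,\dots,R_m)$ is an ordered partition of $V$ into nonempty *blocks*. Block $R_h$ *starts* at time $|R_1|+\dots+|R_{h-1}|$. Let $\mathrm{wait}(e)$ be the start time of the first block that meets $e$, and let $\mathrm{wait}(\mathcal R)=\sum_e w_e^-\,\mathrm{wait}(e)$.

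**Lemma 2.1.** *The following can be done in polynomial time.*

*(a) Given a tree $T$, find a schedule with $\mathrm{wait}(\mathcal R)\le\mathrm{loss}(T)$ and $n\,\mathrm{dis}(\mathcal R)\le2\,\mathrm{loss}(T)$.*

*(b) Given a schedule $\mathcal R$ and a tree $T_0$, find a tree with loss at most $\mathrm{wait}(\mathcal R)+n\,\mathrm{dis}(\mathcal R)+\mathrm{Das}(T_0)$.*

*Proof.* (a) Start at the root. While the current cluster has more than $n/2$ vertices, output its smaller child as a block and move to the other child. The cluster at which we stop is the last block. Every block is a cluster of size at most $n/2$.

A split pair has $|T_e|>n/2$ and $n-|T_e|=\mathrm{wait}(e)$. A pair inside a block has $n-|T_e|\ge\max(n/2,\mathrm{wait}(e))$. Both bounds follow by summing.

(b) Cut off the blocks in order, and inside each block use the restriction of $T_0$. A split pair loses at most $nw_e^++w_e^-\mathrm{wait}(e)$. Any other pair loses at most $w_e^+|(T_0)_e|+nw_e^-$. ∎

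## 3 Hard Instances for the Loss

We begin with the lower bounds, which show what an algorithm must be able to do. In the first two reductions we may assume that the source instance has polynomially bounded integer weights and optimum at least $1$. This costs a factor of $2$ (see Appendix A).

### 3.1 The dissimilarity loss is as hard as Min 2CNF Deletion

**Construction of the hard instance.** Take a 2CNF formula. Delete tautologies, and replace each unit clause $(\ell)$ by $(\ell\vee y)$ and $(\ell\vee\neg y)$ for a fresh variable $y$. Let the resulting formula have $N$ variables and total weight $M$.

Create a vertex for each literal, and add isolated vertices until $n=2NM$. Each pair $\{x,\neg x\}$ gets dissimilarity $nM$. Each clause $(\ell\vee\ell')$ adds its weight to the dissimilarity of $\{\ell,\ell'\}$.

**Lemma 3.1.** *This instance has $\mathtt{OPT}\le2n\cdot\mathrm{opt}$.*

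*Proof.* At the root, cut off the false literals of an optimal assignment. Then peel off the true literals one at a time. The pairs $\{x,\neg x\}$ lose nothing, and neither do clauses with exactly one true literal. Per unit of weight, a clause with two true literals loses at most $2N$, and a violated clause loses at most $n$. The total is at most $n\cdot\mathrm{opt}+2NM\le 2n\cdot\mathrm{opt}$. ∎

**Lemma 3.2.** *From any tree $T$ we can find an assignment with $n\cdot\mathrm{unsat}(\sigma)\le\mathrm{loss}(T)$.*

*Proof.* If $\mathrm{loss}(T)\ge nM$, any assignment works. Otherwise the root cut $(A,\bar A)$ separates every pair $\{x,\neg x\}$. Making the literals in $A$ false is then an assignment, and it violates exactly the weight $c_A$ inside $A$. The same holds for $\bar A$. Finally,
$$\mathrm{loss}(T)\ge|\bar A|\,c_A+|A|\,c_{\bar A}\ge n\min(c_A,c_{\bar A}).\qquad∎$$

Together the two lemmas give:

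**Proposition 3.3.** *A $\beta(n)$-approximation for the dissimilarity loss gives an $O(\beta(\mathrm{poly}(N)))$-approximation for Min 2CNF Deletion on $N$ variables.*

Min UnCut is a special case of Min 2CNF Deletion. A recent preprint (OpenAI, 2026) shows that it is NP-hard to approximate within any constant, and that statement transfers to the dissimilarity loss.

### 3.2 The mixed loss is as hard as Correlation Clustering

**Construction of the hard instance.** Take a Correlation Clustering instance on $N$ vertices with optimum $\mathrm{dis}^*$. Add isolated vertices until there are $n$ in total.

**Lemma 3.4.** *This instance has $\frac n2\mathrm{dis}^*\le\mathtt{OPT}\le n\,\mathrm{dis}^*+N\mathcal W$.*

*Proof.* The lower bound is Lemma 2.1(a). For the upper bound, cut off the optimal clusters in turn and leave the isolated vertices for last. A split pair loses at most $nw_e^++Nw_e^-$. A pair inside a cluster loses at most $Nw^+_e+nw_e^-$. ∎

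Take $n=N\mathcal W$. Since Lemma 2.1(a) is constructive, we obtain:

**Proposition 3.5.** *A $\beta(n)$-approximation for the mixed loss gives an $O(\beta(\mathrm{poly}(N)))$-approximation for Correlation Clustering on $N$ vertices.*

The mixed loss also contains Dasgupta's problem and the dissimilarity loss as special cases.

### 3.3 Almost perfect instances are hard

The proof of the next statement is in Appendix A.

**Proposition 3.6.** *There is a constant $c>0$ such that, for every small enough $\epsilon>0$, it is UG-hard to distinguish $\mathtt{OPT}\le\epsilon n\mathcal W$ from*

*(a) $\mathtt{OPT}\ge c\sqrt\epsilon\,n\mathcal W$, for dissimilarity-HC;*

*(b) $\mathtt{OPT}\ge c\sqrt{\epsilon\ln(1/\epsilon)}\,n\mathcal W$, for mixed-HC.*

## 4 Approximating the Loss

By Lemma 2.1 it is enough to find a good schedule. The difficulty is that $\mathrm{wait}(\mathcal R)$ multiplies numbers of vertices by weights of pairs, so approximating the two separately would square the ratio. We first use a linear program to fix the scale of both factors. The remaining choices then have a linear cost and no cardinality constraints.

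### 4.1 LP relaxation for schedules

A *budget sequence* is a list $0=B_0<B_1<\dots<B_r<2n$ in which $B_1,\dots,B_r$ are powers of two. There are at most $4n$ such sequences.

Think of $r+1$ distinguished blocks, called *batches*, where batch $k$ starts by time $B_k$. The variable $p_{ik}$ says that $i$ comes before batch $k$. The variable $a_{ik}$ says that $i$ comes before it or lies in it. The constraints are

$$0=p_{i0}\le a_{i0}\le p_{i1}\le\dots\le p_{ir}\le a_{ir}=1\quad(i\in V),\qquad\sum_i p_{ik}\le B_k\quad(0\le k\le r).\tag{HC-LP}$$

Let $z_i$ be the probability vector of consecutive differences in the chain of $i$. For $e=\{i,j\}$, put

$$b_{ik}=a_{ik}-p_{ik},\qquad m_{ek}=(1-a_{ik}-a_{jk})_+,\qquad\delta_e=\tfrac12\|z_i-z_j\|_1.$$

Both $|a_{ik}-a_{jk}|$ and $|b_{ik}-b_{jk}|$ are at most $\delta_e$. We minimize $\Lambda=\Lambda_1+\Lambda_2$, where

$$\Lambda_1=\sum_e w_e^-\sum_{k<r}B_{k+1}m_{ek},\qquad\Lambda_2=n\sum_e\Big(w_e^+\delta_e+w_e^-\sum_k(b_{ik}+b_{jk}-1)_+\Big).$$

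With auxiliary variables for the positive parts and absolute values, this is a linear program of polynomial size.

### 4.2 The "Levels First, 2-SAT Next" Algorithm

The algorithm gives each vertex a level $\kappa(i)\in\{0,\dots,r\}$. Let $V_k$ be the set of vertices of level $k$. The level $\kappa(e)$ of a pair is the smaller level of its endpoints. Let $D_k$ be the total dissimilarity of the pairs of level $k$.

The levels define a formula $\Psi$ with two variables per vertex. Here $X_i$ means that $i$ leaves no later than the batch of its level, and $Y_i$ means that $i$ lies in that batch.

| Type | For each | Clause | Weight |
|---|---|---|---|
| C1 | $i\in V_k$ | $\neg X_i\vee Y_i$ | $D_k$ |
| C2 | $e$ with $\kappa(e)=k$ | $\bigvee_{i\in e\cap V_k}X_i$ | $\lvert V_k\rvert\,w_e^-$ |
| C3 | $e=\{i,j\}\subseteq V_k$ | $\neg Y_i\vee\neg Y_j$ | $nw_e^-$ |
| C4 | $e=\{i,j\}\subseteq V_k$ | the four clauses expressing $X_i=X_j$ and $Y_i=Y_j$ | $nw_e^+$ each |

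Each of C1, C2 and C3 has total weight at most $n\mathcal W^-$, so $\Psi$ has total weight at most $4n\mathcal W$.

**Algorithm 1: Levels First, 2-SAT Next**

*Input:* weights $w^\pm$, a tree $T_0$, a partition $\mathcal C$, and a solver for Min 2CNF Deletion.

Run the following steps for every budget sequence, and return the best tree found.

1. Solve (HC-LP), and round the solution to levels $\kappa$ by Lemma 4.3.
2. Run the solver on $\Psi$ to get an assignment $\sigma$.
3. Split each $V_k$ into $S_k=\{i:X_i\wedge\neg Y_i\}$, $I_k=\{i:Y_i\}$ and $U_k=\{i:\neg X_i\wedge\neg Y_i\}$.
4. Order these sets as $S_0,I_0,U_0,S_1,I_1,U_1,\dots$. Keep each $I_k$ as one block. Break each $S_k$ and $U_k$ into its intersections with the parts of $\mathcal C$, in any order. Discard empty sets.
5. Turn the resulting schedule $\mathcal R$ into a tree by Lemma 2.1(b), using $T_0$.

For dissimilarity-HC, take $\mathcal C$ to be the singletons and $T_0$ to be any tree, so that $\mathrm{dis}(\mathcal C)=\mathrm{Das}(T_0)=0$. The algorithm then alternates between peeling off single vertices and cutting off a batch.

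**Theorem 4.1.** *For some budget sequence, the formula $\Psi$ always has optimum at most $300\,\mathtt{OPT}$, and the tree $T$ of Step 5 satisfies*

$$\mathbb E[\mathrm{loss}(T)]\le O(\mathtt{OPT})+\mathbb E[\mathrm{unsat}(\sigma)]+n\,\mathrm{dis}(\mathcal C)+\mathrm{Das}(T_0).\tag{1}$$

*Consequently, suppose Min 2CNF Deletion, Correlation Clustering and Dasgupta's problem have approximation ratios $\alpha_1$, $\alpha_2$ and $\alpha_3$. Then the dissimilarity loss has an $O(\alpha_1(2n))$-approximation, and the mixed loss has an $O(\alpha_1(2n)+\alpha_2(n)+\alpha_3(n))$-approximation.*

The algorithms cited above make these ratios $O(\sqrt{\log n})$ and $O(\log n)$. Propositions 3.3 and 3.5 supply the converse reductions.

### 4.3 Analysis (Proof of Theorem 4.1)

**Proof Sketch:** We first show that the LP has a cheap integral solution for some budget sequence (Lemma 4.2). We then round the LP optimum to levels (Lemma 4.3), and check that $\Psi$ pays for the rest of the schedule (Lemma 4.4).

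The main point is that $\Psi$ has a cheap assignment, although our levels may be unrelated to those of the optimal tree. We build this assignment by following the LP where it is nearly integral and the optimal tree elsewhere (Lemmas 4.5 and 4.6).

**Lemma 4.2.** *For some budget sequence, (HC-LP) has a $0/1$ solution of value at most $6\,\mathtt{OPT}$.*

*Proof.* Apply Lemma 2.1(a) to an optimal tree to get a schedule $\mathcal R^*$. Round each positive start time up to a power of two, and let $0=B_0<\dots<B_r$ be the distinct rounded start times. Batch $k$ is the last block whose rounded start time is $B_k$. Set $p$ and $a$ to their intended $0/1$ values. This is feasible, because $\sum_i p_{ik}$ is the start time of batch $k$.

Suppose the first block meeting $e$ has rounded start time $B_\ell$. Then $m_{ek}$ is $1$ for $k<\ell$ and $0$ otherwise, and
$$\sum_{k<\ell}B_{k+1}\le2B_\ell\le4\,\mathrm{wait}(e).$$
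Hence $\Lambda_1\le4\,\mathtt{OPT}$.

Next, $\delta_e>0$ only if $e$ is split, and $b_{ik}+b_{jk}>1$ only if $e$ lies inside batch $k$. Hence $\Lambda_2\le n\,\mathrm{dis}(\mathcal R^*)\le2\,\mathtt{OPT}$. ∎

Fix this budget sequence. From now on $(p,a)$ is the LP optimum found by the algorithm, so $\Lambda\le6\,\mathtt{OPT}$. Put $a_{i,-1}=0$. Let $K$ be the total similarity of the pairs whose endpoints get different levels.

**Lemma 4.3.** *We can sample levels such that $n\,\mathbb E[K]=O(\Lambda_2)$ and such that, always,*

$$a_{i,\kappa(i)}\ge\tfrac18\quad\text{and}\quad a_{i,\kappa(i)-1}\le\tfrac14\qquad\text{for every }i.\tag{2}$$

*Proof.* Fix a nondecreasing piecewise cubic function $\psi$ with Lipschitz derivative, equal to $0$ on $[0,\frac18]$ and to $1$ on $[\frac14,1]$. Put $\nu_{ik}=\psi(a_{ik})-\psi(a_{i,k-1})$. Then $\nu_i$ is a probability vector, and every level in its support satisfies (2).

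With $g_{ik}=a_{ik}-a_{i,k-1}$, we have
$$\nu_{ik}=g_{ik}\int_0^1\psi'\big((1-s)a_{i,k-1}+s\,a_{ik}\big)\,ds.$$
We also have $\sum_k|g_{ik}-g_{jk}|\le2\delta_e$, $\sum_kg_{jk}=1$ and $|a_{ik}-a_{jk}|\le\delta_e$. Therefore
$$\|\nu_i-\nu_j\|_1\le\big(2\|\psi'\|_\infty+\mathrm{Lip}(\psi')\big)\,\delta_e=O(\delta_e).$$
The rounding of Kleinberg and Tardos (2002) samples labels with $\kappa(i)\sim\nu_i$ and $\mathbb P[\kappa(i)\ne\kappa(j)]\le\|\nu_i-\nu_j\|_1$. Multiply by $nw^+_e$ and sum. ∎

Condition (2) has two consequences:

$$|V_0\cup\dots\cup V_{k-1}|\le8B_k\quad(0\le k\le r),\qquad\qquad\sum_kD_kB_k\le2\Lambda_1.\tag{3}$$

For the first, a vertex of level below $k$ has $p_{ik}\ge a_{i,\kappa(i)}\ge\frac18$. For the second, a pair of level $k\ge1$ has $a_{i,k-1}\le\frac14$ at both endpoints, so $m_{e,k-1}\ge\frac12$.

**Lemma 4.4.** *For every assignment $\sigma$, the schedule of Step 4 satisfies*
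$$\mathrm{wait}(\mathcal R)+n\,\mathrm{dis}(\mathcal R)\le\mathrm{unsat}(\sigma)+n\,\mathrm{dis}(\mathcal C)+nK+16\Lambda_1.$$

*Proof.* Let $e$ have level $k$. If $e$ meets $S_k\cup I_k$, then $\mathrm{wait}(e)\le8B_k+|S_k|$ by (3). Otherwise $\mathrm{wait}(e)\le8B_k+|V_k|$, and the C2 clause of $e$ is violated.

Multiply by $w_e^-$ and sum. The terms $8B_k$ contribute at most $16\Lambda_1$. The terms $|S_k|$ contribute at most $\sum_kD_k|S_k|$, which is the violated weight of type C1. The terms $|V_k|$ contribute at most the violated weight of type C2.

Now consider disagreements. A pair inside a block either lies in some $I_k$ and violates C3, or lies in one part of $\mathcal C$. A split pair either has two different levels, or meets two of $S_k,I_k,U_k$ and violates C4, or is split by $\mathcal C$. ∎

A *fractional assignment* $x$ gives each variable a value in $[0,1]$, with $x(\neg X)=1-x(X)$. Its cost $\mathrm{frac}(x)$ is the weighted sum of $(1-x(\ell)-x(\ell'))_+$ over the clauses $(\ell\vee\ell')$. On Boolean assignments this equals $\mathrm{unsat}$.

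**Lemma 4.5.** *Let $x$ be a fractional assignment and $\sigma^*$ a Boolean one. There is a Boolean assignment $\sigma'$ that sets every variable with $x\le\frac14$ to false and satisfies*
$$\mathrm{unsat}(\sigma')\le\mathrm{unsat}(\sigma^*)+4\,\mathrm{frac}(x).$$

*Proof.* Draw $\theta$ uniformly from $(\frac14,\frac12)$. Force every literal with $x(\ell)<\theta$ to be false, which is consistent because $\theta<\frac12$. The other variables keep their values from $\sigma^*$.

Suppose a clause $(\ell\vee\ell')$ with $x(\ell)\le x(\ell')$ is satisfied by $\sigma^*$ but is now violated. One of its literals was forced to be false, so $x(\ell)<\theta$. The literal $\ell'$ was not forced to be true, so $\theta\le1-x(\ell')$. These two events occur together with probability at most $4(1-x(\ell)-x(\ell'))_+$. The bound therefore holds in expectation, and hence for some $\theta$. ∎

**Lemma 4.6.** *For all levels satisfying (2), the formula $\Psi$ has optimum at most $300\,\mathtt{OPT}$.*

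*Proof.* For each $e=\{i,j\}$ with $\kappa(i)<\kappa(j)$, replace its unit clause $(X_i)$ of type C2 by $(X_i\vee Z_e)$, where $Z_e$ is a new variable. Call the resulting formula $\Psi'$.

Keep $\kappa$ fixed. *Any* feasible solution $(p',a')$ of (HC-LP), of value $\Lambda'$, gives a fractional assignment of $\Psi'$:
$$X_i=a'_{i,\kappa(i)},\qquad Y_i=b'_{i,\kappa(i)},\qquad Z_e=a'_{j,\kappa(i)}.$$
We bound its cost type by type.

- **C1** costs $\sum_kD_k\sum_{i\in V_k}p'_{ik}\le\sum_kD_kB_k\le2\Lambda_1$, by feasibility and (3).
- **C2** costs $|V_k|\,w_e^-m'_{ek}$ for a pair of level $k$. This is zero when $k=r$, and otherwise $|V_k|\le8B_{k+1}$. The total is at most $8\Lambda_1'$.
- **C3 and C4** cost at most $nw_e^-(b'_{ik}+b'_{jk}-1)_++2nw_e^+\delta'_e$ for a pair inside $V_k$. The total is at most $2\Lambda'_2$.

So the cost is at most $2\Lambda+8\Lambda'$. This is at most $60\,\mathtt{OPT}$ whenever $\Lambda'\le6\,\mathtt{OPT}$.

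Let $x$ come from $(p,a)$ itself, and let $\sigma^*$ come from the $0/1$ solution of Lemma 4.2. Lemma 4.5 gives an assignment of $\Psi'$ with cost at most $(60+4\cdot60)\,\mathtt{OPT}$. By (2),
$$x(Z_e)=a_{j,\kappa(i)}\le a_{j,\kappa(j)-1}\le\tfrac14,$$
so this assignment sets every $Z_e$ to false. It therefore has the same cost in $\Psi$. ∎

Lemma 4.6 is the first claim of Theorem 4.1. Lemmas 2.1(b), 4.3 and 4.4 give (1). The ratios follow because $\min_{T_0}\mathrm{Das}(T_0)\le\mathtt{OPT}$ and, by Lemma 2.1(a), $\min_{\mathcal C}n\,\mathrm{dis}(\mathcal C)\le2\,\mathtt{OPT}$. This proves Theorem 4.1. ∎

## 5 Optimal Rates for Almost Perfect Instances

### 5.1 Combining the reduction with SDP rounding

The formula $\Psi$ has both a small optimum and total weight $O(n\mathcal W)$. We can therefore run Algorithm 1 with subroutines designed for nearly satisfiable inputs. The solver is that of Charikar et al. (2009). The tree $T_0$ and the partition $\mathcal C$ come from Lemmas 5.2 and 5.3 below.

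**Theorem 5.1.** *Given $0<\epsilon\le\frac12$ and an instance with $\mathtt{OPT}\le\epsilon n\mathcal W$, we can find in expected polynomial time a tree whose expected loss is*

- *$O(\sqrt\epsilon)\,n\mathcal W$ for similarity-HC and for dissimilarity-HC;*
- *$O(\sqrt{\epsilon\ln(1/\epsilon)})\,n\mathcal W$ for mixed-HC.*

### 5.2 Analysis (Proof of Theorem 5.1)

For $T_0$ we use the SDP of CCN, which goes back to Charikar and Chatziafratis (2017). CCN round one level of it, and we round every dyadic level.

**Lemma 5.2.** *We can find a tree with $\mathbb E[\mathrm{Das}(T_0)]=O\big(\sqrt{n\mathcal W^+\cdot\min_T\mathrm{Das}(T)}\big)$.*

*Proof.* The SDP has unit vectors $\mathbf v_i^t$ for $1\le t<n$, and we write $x_{ij}^t=1-\mathbf v_i^t\cdot\mathbf v_j^t$. It minimizes $\sum_ew_e^+\sum_tx_e^t$ subject to
$$1=x_e^1\ge x_e^2\ge\dots\ge x_e^{n-1}\ \text{ for all }e,\qquad\sum_{j\ne i}x^t_{ij}\ge n-t\ \text{ for all }i,t.$$
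A tree gives a solution with $\sum_tx_e^t=|T_e|-1$, by assigning orthogonal vectors to its maximal clusters of size at most $t$.

Let $J=\lfloor\log_2(n-1)\rfloor$. In rounds $h=J,J-1,\dots,0$, cut all current clusters successively by two independent random hyperplanes, applied to the vectors $\mathbf v^{2^h}$. Then complete the tree arbitrarily.

Fix a vertex $i$. For $u\in V$, let $\ell(u)$ be the least $h$ with $\mathbf v_i^{2^h}\cdot\mathbf v_u^{2^h}>\frac12$, or $J+1$ if there is none. The inner products $\mathbf v_i^t\cdot\mathbf v_u^t$ are nonnegative and nondecreasing in $t$, and their sum over $u$ is at most $t$. Hence at most $2^{\ell+1}$ vertices have $\ell(u)\le\ell$. This also holds for $\ell=J+1$, since $n\le2^{J+1}$.

In a round $h<\ell(u)$, the vectors of $i$ and $u$ make an angle of at least $\pi/3$. They stay together with probability at most $\frac49$. So for $-1\le h\le J$, the cluster of $i$ after rounds $J,\dots,h+1$ has expected size at most
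$$2^{h+2}+\sum_{m\ge1}2^{h+2+m}\left(\tfrac49\right)^m=36\cdot2^h.$$

Let $e=\{i,j\}$, and let $\theta$ be the angle between its vectors in round $h$. The two hyperplanes of that round separate $e$ with probability at most $2\theta/\pi\le\sqrt{2x_e^{2^h}}$, independently of the earlier rounds. Therefore
$$\mathbb E\,|(T_0)_e|\le18+36\sum_{h=0}^J2^h\sqrt{2x_e^{2^h}}=O\Big(\sqrt{n\textstyle\sum_tx_e^t}\Big).$$
The last step uses Cauchy–Schwarz together with $\sum_h2^h\le2n$, $\sum_h2^hx_e^{2^h}\le2\sum_tx_e^t$ and $x_e^1=1$. A second application of Cauchy–Schwarz, over the pairs, proves the lemma. ∎

The next lemma is proved in Appendix B.

**Lemma 5.3.** *Given $0<\epsilon\le\frac12$ such that some partition has disagreement at most $2\epsilon\mathcal W$, we can find a partition with $\mathbb E[\mathrm{dis}(\mathcal C)]=O(\sqrt{\epsilon\ln(1/\epsilon)})\,\mathcal W$.*

We now consider the three objectives in turn.

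**Case 1: similarities.** The loss is $\mathrm{Das}$, so the tree of Lemma 5.2 suffices.

**Case 2: dissimilarities.** The last two terms of (1) vanish. The solver gives
$$\mathbb E[\mathrm{unsat}(\sigma)]=O\big(\sqrt{4n\mathcal W\cdot300\,\mathtt{OPT}}\big)=O(\sqrt\epsilon)\,n\mathcal W.$$

**Case 3: mixed weights.** The bounds on $\mathrm{Das}(T_0)$ and $\mathrm{unsat}(\sigma)$ are unchanged. Lemma 2.1(a) verifies the hypothesis of Lemma 5.3, which bounds the remaining term of (1). ∎

## 6 Conclusion - Discussion

For the dissimilarity objective, peeling and cutting suffice to come within a constant factor of the optimal loss, provided that they alternate over $O(\log n)$ scales. Choosing what to peel and what to cut is as hard as Min 2CNF Deletion, and no harder. Any asymptotic improvement of our two ratios would thus improve the ratio for Min 2CNF Deletion or for Multicut, respectively.

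We have not optimized the constants, and in particular we do not know the best constant in front of $\sqrt\epsilon$. It would also be useful to obtain the same rates with an algorithm as fast as Average-Linkage.

## A Deferred Proofs of Section 3

In both appendices, $\varphi$ and $Q$ are the standard Gaussian density and upper tail. We use the bounds $\varphi(s)/(2s)\le Q(s)\le\varphi(s)/s$ for $s\ge1$, and the fact that $Q(s)e^{s^2/2}$ is decreasing.

**Bounded weights.** For both 2CNF formulas and Correlation Clustering, satisfiability of a set of constraints can be decided in polynomial time. This handles instances of optimum zero.

Otherwise, suppose there are $m$ constraints. Find the least $\omega$ such that all constraints heavier than $\omega$ can be satisfied together. The optimum is at least $\omega$, and we have found a solution of cost at most $m\omega$. Cap the weights at $m\omega$ and round them up to multiples of $\omega/m$. This at most doubles the optimum.

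If a solution of the new instance violates a capped constraint, return the solution of cost at most $m\omega$ instead. In either case the original cost of the output is at most the new cost of the given solution.

**Lemma A.1.** *Suppose $w^+=0$ and every weighted degree is at most $4\mathcal W/n$. Let $\mathrm{uncut}$ be $\mathcal W$ minus the weight of a maximum cut. Then*
$$\mathtt{OPT}\le n\cdot\mathrm{uncut}\le18\,\mathtt{OPT}.$$

*Proof.* Placing a maximum cut at the root gives the first inequality.

For the second, apply Lemma 2.1(a) to an optimal tree. Let $h$ be the first index with $|R_1\cup\dots\cup R_h|\ge n/8$, and let $P=R_1\cup\dots\cup R_{h-1}$. The pairs meeting $P$ weigh at most $4\mathcal W|P|/n\le\mathcal W/2$. All other pairs wait at least $|P|$, so $|P|\,\mathcal W/2\le\mathtt{OPT}$.

Each pair left uncut by $(R_h,V\setminus R_h)$ is of one of three kinds.

- Pairs meeting $P$ weigh at most $4\mathcal W|P|/n\le8\,\mathtt{OPT}/n$.
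- Pairs inside $R_h$ are disagreements, so they weigh at most $2\,\mathtt{OPT}/n$.
- Pairs entirely after $R_h$ wait at least $n/8$, so they weigh at most $8\,\mathtt{OPT}/n$. ∎

*Proof of Proposition 3.6(a).* It is UG-hard to distinguish $\mathrm{uncut}\le\epsilon\mathcal W$ from $\mathrm{uncut}\ge\Omega(\sqrt\epsilon)\,\mathcal W$ (Khot et al., 2007; Mossel et al., 2010). Take such a graph on $N$ vertices, none of them isolated.

Replace each vertex $i$ by $\lceil N\deg(i)/(2\mathcal W)\rceil$ copies, and spread each weight evenly over the corresponding pairs of copies. Now $n\le2N$, and every degree is at most $2\mathcal W/N\le4\mathcal W/n$. The maximum cut is unchanged: old cuts lift, and a new cut projects to an old one of the same expected weight by choosing a random copy of each vertex. Apply Lemma A.1. ∎

**Lemma A.2.** *For small $\epsilon>0$, on instances with $\frac12\le\mathcal W\le2$, it is UG-hard to distinguish $\mathrm{dis}^*\le6\epsilon$ from $\mathrm{dis}^*\ge\Omega(\sqrt{\epsilon\ln(1/\epsilon)})$.*

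*Proof.* Let $q=\lceil1/\epsilon\rceil$ and $\rho=1-\epsilon$. Let $x\in[q]^L$ be uniform, and obtain $y$ by resampling each coordinate of $x$ independently with probability $\epsilon$. Write $\mathrm{Stab}(f)=\mathbb E[f(x)f(y)]$. Let $\Gamma(\mu)$ be the probability that two $\rho$-correlated standard Gaussians both exceed $Q^{-1}(\mu)$.

We use the following theorem of Mossel et al. (2010). There are $d,\tau>0$, depending only on $\epsilon$, such that every $f:[q]^L\to[0,1]$ with mean $\mu$ and with all low-degree influences $\mathrm{Inf}_\ell^{\le d}(f)\le\tau$ satisfies
$$\mathrm{Stab}(f)\le\Gamma(\mu)+\epsilon/q.$$

**Construction.** Fix $\eta<\min(\epsilon,\tau^2/(8dq))$. Take a biregular unique game with sides $U,U'$ and permutations $\pi_{uv}$ of $[L]$. A labeling $\lambda$ satisfies the edge $uv$ if $\pi_{uv}(\lambda(v))=\lambda(u)$. It is UG-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

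Our vertex set is $U'\times[q]^L$. Sample $u\in U$, two independent neighbors $v,v'$ of $u$, and $x,y$ as above. The similarity of a pair is the probability that it equals
$$\{(v,x\circ\pi_{uv}),\ (v',y\circ\pi_{uv'})\}.$$
Dissimilarities are defined in the same way, but with $y$ independent of $x$. Samples whose two endpoints coincide are dropped. For dissimilarities this has probability at most $1/q$, so $\frac12\le\mathcal W\le2$.

**Completeness.** Cluster $(v,x)$ according to $x_{\lambda(v)}$. Both sampled edges are satisfied with probability at least $1-2\eta$. Hence the disagreement is at most $\epsilon+1/q+4\eta\le6\epsilon$.

**Soundness.** Let $\mathcal C$ be any partition. Coloring its parts at random shows that some $q$-coloring of the vertices has disagreement at most $\mathrm{dis}(\mathcal C)+1/q$.

Let $f_{v,c}$ be the indicator of color $c$ on $\{v\}\times[q]^L$. Let $f_{u,c}(x)=\mathbb E_{v\sim u}f_{v,c}(x\circ\pi_{uv})$, and let $\mu_{u,c}$ be its mean. Accounting for the dropped samples, we get
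$$\mathrm{dis}(\mathcal C)+\frac2q\ \ge\ \mathbb E_u\sum_c\big(\mu_{u,c}-\mathrm{Stab}(f_{u,c})+\mu_{u,c}^2\big).\tag{4}$$
Every summand is nonnegative.

Call $u$ *bad* if $\mathrm{Inf}^{\le d}_\ell(f_{u,c})>\tau$ for some $c$ and $\ell$, and label each bad $u$ by such an $\ell$. By convexity, at least a $\tau/2$ fraction of its neighbors $v$ have $\mathrm{Inf}^{\le d}_{\pi_{uv}^{-1}(\ell)}(f_{v,c})\ge\tau/2$. Each $v$ has at most $2dq/\tau$ coordinates with influence this large for some color. Label $v$ by a random one of them.

If half of $U$ were bad, this labeling would satisfy an expected fraction at least $\tau^2/(8dq)>\eta$ of the edges. So at least half of $U$ is not bad.

We claim that for $\epsilon^2\le\mu\le1$,
$$\mu-\Gamma(\mu)+\mu^2=\Omega\big(\mu\sqrt{\epsilon\ln(1/\epsilon)}\big).\tag{5}$$
For $\mu\ge\epsilon^{1/4}$ the term $\mu^2$ suffices. Otherwise $s=Q^{-1}(\mu)=\Theta(\sqrt{\ln(1/\epsilon)})$. Write the two Gaussians as $G$ and $\rho G+\sqrt{1-\rho^2}\,G'$, with $G,G'$ independent. If $G\in[s,s+\sqrt\epsilon]$ and $G'<-1$, then the second one is below $s$, because $1-\rho^2\ge\epsilon$. Hence
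$$\mu-\Gamma(\mu)\ge Q(1)\sqrt\epsilon\,\varphi(s+\sqrt\epsilon)=\Omega(\sqrt\epsilon\,\varphi(s))=\Omega(\sqrt\epsilon\,s\mu),$$
which proves (5).

For each $u$, the colors with $\mu_{u,c}<\epsilon^2$ have total mass at most $2\epsilon$. So for every $u$ that is not bad, the sum in (4) is at least $\Omega(\sqrt{\epsilon\ln(1/\epsilon)})-\epsilon$. The lemma follows. ∎

*Proof of Proposition 3.6(b).* Pad the instance of Lemma A.2, which has $N$ vertices, to $n=\lceil N/\epsilon\rceil$ vertices. By Lemma 3.4, the two cases become $\mathtt{OPT}\le13\epsilon\,n\mathcal W$ and $\mathtt{OPT}\ge\Omega(\sqrt{\epsilon\ln(1/\epsilon)})\,n\mathcal W$. Rescale $\epsilon$. ∎

## B Deferred Proofs of Section 5

*Proof of Lemma 5.3.* If $\epsilon<1/n$, the $O(\log n)$-approximation has disagreement $O(\epsilon\ln(1/\epsilon))\,\mathcal W$, which is enough. So assume $\epsilon\ge1/n$.

Find unit vectors with $\rho_e=\mathbf v_i\cdot\mathbf v_j\ge0$ that minimize
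$$\sum_e\big(w_e^+(1-\rho_e)+w_e^-\rho_e\big).$$
This SDP is a relaxation, so its value is at most $2\epsilon\mathcal W$.

Let $s=\sqrt{6\ln(1/\epsilon)}\ge1$. A Gaussian vector $\mathbf g$ *captures* $i$ if $\mathbf g\cdot\mathbf v_i\ge s$. Draw independent standard Gaussian vectors, and cluster each vertex by the first one that captures it. Since $Q(s)=\Omega(\epsilon^3/s)$, this takes expected polynomial time.

Whether $e$ is split is decided by the first vector that captures one of its endpoints. Each vector does so with probability at least $Q(s)$.

If $\rho_e\le\frac12$, then $\mathbf g\cdot(\mathbf v_i+\mathbf v_j)$ has variance at most $3$. So $\mathbf g$ captures both endpoints with probability at most
$$Q(2s/\sqrt3)\le e^{-s^2/6}Q(s)=\epsilon\,Q(s).$$
It follows that every pair, whatever its $\rho_e$, stays together with probability at most $\epsilon+2\rho_e$.

Next, project $\mathbf g$ onto a plane containing $\mathbf v_i$ and $\mathbf v_j$, and let $\theta=\arccos\rho_e$. A capture requires the projection to have length at least $s$, which has probability $e^{-s^2/2}$. Given the length, the directions that capture $i$ and those that capture $j$ form two equal arcs, offset by $\theta$. So exactly one endpoint is captured with probability at most $(\theta/\pi)e^{-s^2/2}$. Dividing by $Q(s)$, the pair is split with probability $O(s\theta)=O(s\sqrt{1-\rho_e})$.

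By Cauchy–Schwarz,
$$\mathbb E[\mathrm{dis}(\mathcal C)]\le O(s)\sqrt{\mathcal W\cdot2\epsilon\mathcal W}+5\epsilon\mathcal W=O\big(\sqrt{\epsilon\ln(1/\epsilon)}\big)\,\mathcal W.\qquad∎$$
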